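# A Simple Proof of the Error Bounds for the Multilayer Latent Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks observed on the same nodes often share a latent structure, while individual nodes are more active in some networks than in others. Zhang, Xue and Zhu (2020) introduced a latent space model for such data and bounded the errors of its maximum likelihood estimators using random tensor theory and matrix perturbation theory. This paper gives a short, self-contained proof of their two main theorems. Specifically, a single Gaussian average controls the degree parameters and the latent structure of all layers at once, and a single projection then gives the error of the latent positions. Apart from linear algebra and Gaussian second moments, the proof needs only Taylor's formula and the inequalities of Markov and Jensen. It adds no assumption and yields explicit constants.

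## 1. Introduction

A multilayer network records several kinds of relations among one set of entities. Its layers usually have something in common, so a joint analysis can be more accurate than separate ones. Zhang et al. (2020) quantified this gain for a model in which each node has one latent position for all layers and a separate degree parameter in each layer. Their Theorem 1 bounds the estimation error of the whole tensor of log-odds. Their Theorem 2 deduces a bound for the shared latent positions that decreases with the number of layers.

The difficulty is to control the inner product of the noise with the estimation error. The error depends on the noise, and the degree parameters prevent it from being a low-rank tensor. In this paper, we write the error as a function of three blocks of variables that is affine in each block. Adding independent Gaussian noise to the blocks leaves the mean of this function unchanged, and its second moment can be computed in one line. A change of variables turns these two moments into the required bound.

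The paper makes two simplifications. First, the overall error bound is obtained from one application of Markov's inequality. No spectral norm of a random matrix or tensor is estimated, and no nuclear norm, covering argument or union bound is used. Second, the bound for the latent positions follows from one matrix identity, without selecting a layer or invoking a perturbation theorem. Section 2 reviews earlier work, Section 3 describes the model, and Section 4 states the results. Complete proofs follow the references.

## 2. Related Work

Latent space models for networks go back to Hoff et al. (2002). Ma et al. (2020) analyzed likelihood-based estimation for one layer with degree parameters, and we begin with the same standard curvature inequality for the likelihood. For many layers, Zhang et al. (2020) bound the overall error by random tensor theory and tensor inequalities, pass to a single layer, and apply the Davis–Kahan theorem. Our comparison with their proof is based on this outline, given in their Section 4.

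Two routes to such bounds are common in tensor estimation. One compares the noise term with the spectral norm of the noise tensor (Wang & Li, 2018), which is in turn bounded by a covering argument (Tomioka & Suzuki, 2014). The other covers the set of tensors of low Tucker rank directly (Han et al., 2022). Either route requires constructing and counting a net, controlling the approximation error, and taking a union bound. For the present model, the degree parameters must be handled as well. The term $nk+k^2R$ in our bound is the usual parameter count from the second route, and we do not claim it as a new rate for low-rank tensors.

More recent work gives finer conclusions under additional conditions. Xie & Huang (2026) obtain a row-wise rate of order $\sqrt{\log n/(nR)}$ and asymptotic normality for $n$ nodes and $R$ layers, assuming $R^{12}(\log n)^4/n\to0$. Liu et al. (2026) develop inference for a different estimator when the degree parameters have low rank. The theorems considered here allow $R$ to be of order $n$ and place no rank condition on the degree parameters.

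Our Gaussian averaging is an instance of the PAC-Bayesian method (McAllester, 1999). Perturbing each argument of a multilinear form independently is an existing idea. It was used for matrices by Catoni & Giulini (2017), and related arguments for tensors were given by Zhivotovskiy (2021) and Aden-Ali (2025), the last being the closest to ours. Substituting such a norm bound into the original proof would leave its other steps in place. We instead perturb entire factor matrices, together with all layer-specific parameters, and so bound the estimation error directly. Lastly, the end of our proof of Theorem 2 uses the Procrustes rotation (Schönemann, 1966) and a standard comparison with principal angles, as in Yu et al. (2015). Every borrowed step is proved below.

## 3. Model

We use the setting of Zhang et al. (2020). For matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_F$ is the associated norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Let $J_n=I_n-n^{-1}1_n1_n^\top$, and let $\mathbb O_k$ be the set of $k\times k$ orthogonal matrices. We write $\psi(x)=\log(1+e^x)$, so that $\psi'$ is the sigmoid function.

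### 3.1. Latent Space Model for Multilayer Networks

The data $A=[A^{(1)};\ldots;A^{(R)}]$ consist of $R$ symmetric binary $n\times n$ matrices. The entries $A^{(r)}_{ij}$ with $i\le j$ and $1\le r\le R$ are independent Bernoulli variables with means $\psi'(\Theta^{(r)}_{ij})$, where

$$
\Theta^{(r)}=\alpha^{(r)}1_n^\top+1_n\alpha^{(r)\top}+U\Lambda^{(r)}U^\top. \tag{1}
$$

Here $U\in\mathbb R^{n\times k}$ holds the shared latent positions. Layer $r$ has degree parameters $\alpha^{(r)}\in\mathbb R^n$ and a symmetric connection matrix $\Lambda^{(r)}\in\mathbb R^{k\times k}$.

### 3.2. Parameter Estimation

The tensor $\mathcal T=[\Theta^{(1)};\ldots;\Theta^{(R)}]$ is estimated by minimizing

$$
L(\mathcal T)=\sum_{r=1}^R\sum_{i,j=1}^n\Big\{\psi(\Theta^{(r)}_{ij})-A^{(r)}_{ij}\Theta^{(r)}_{ij}\Big\} \tag{2}
$$

over the parameter space defined next.

## 4. Theoretical Results

This section states the two theorems. Each is given first in the form that our proof produces and then in the form of the original.

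**Definition 1** (Feasible parameter space). *For $\mu>0$, let $\mathcal F$ be the set of tensors of the form (1) with $U^\top U=nI_k$, $J_nU=U$, and $\|\Theta^{(r)}\|_{\max}\le\mu$ for all $r$.*

Let $\mathcal T_\star\in\mathcal F$ be the true tensor. Let $\widehat{\mathcal T}$ be any element of $\mathcal F$ with $L(\widehat{\mathcal T})\le L(\mathcal T_\star)$; this includes every minimizer of $L$ over $\mathcal F$. Stars and hats mark the parameters in any representations of these tensors allowed by Definition 1. Set

$$
b=\frac{e^\mu}{(1+e^\mu)^2},\qquad C_1=\frac{24}{b^2},\qquad C_2=5C_1 .
$$

These constants depend only on $\mu$.

**Theorem 1.** *For every $t>0$, with probability at least $1-e^{-t}$,*

$$
\|\widehat{\mathcal T}-\mathcal T_\star\|_F^2\le C_1\,(nR+4k^2R+2nk+t). \tag{3}
$$

*In particular, with probability at least $1-e^{-(2n+R)}$,*

$$
\|\widehat{\mathcal T}-\mathcal T_\star\|_F^2\le C_1nR+C_2k^2(2n+R). \tag{4}
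$$

Inequality (4) is Theorem 1 of Zhang et al. (2020). Their failure probability is $Re^{-c_1n}+e^{-c_2(2n+R)}$ for some absolute constants $c_1,c_2$; here $c_2=1$ and the first term is not needed. Up to constants, the first three terms in (3) count the degree parameters, the entries of the connection matrices, and the latent coordinates. We next turn to the latent positions.

**Theorem 2.** *Suppose that, for some $\kappa>0$,*

$$
\frac1R\sum_{r=1}^R\big(\Lambda_\star^{(r)}\big)^2\succeq\kappa^2I_k, \tag{5}
$$

*which holds if $\sigma_{\min}(\Lambda_\star^{(r)})\ge\kappa$ for every $r$. Then*

$$
\min_{O\in\mathbb O_k}\|\widehat U-U_\star O\|_F^2\le\frac{2}{\kappa^2nR}\,\|\widehat{\mathcal T}-\mathcal T_\star\|_F^2 . \tag{6}
$$

*In particular, if $R\le\delta n$ and $\widetilde C_2=C_2(2+\delta)$, then with probability at least $1-e^{-(2n+R)}$,*

$$
\min_{O\in\mathbb O_k}\|\widehat U-U_\star O\|_F^2\le2\kappa^{-2}\big(C_1+\widetilde C_2k^2R^{-1}\big). \tag{7}
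$$

Inequality (7) is Theorem 2 of Zhang et al. (2020), with the factor 2 in place of 8. Condition (5) is weaker than their assumption, since it can hold even when every $\Lambda_\star^{(r)}$ is singular.

**Remark 1.** *The degree parameters enter (3) only through the dimension $nR$ of the space in which they lie. Removing them gives the logistic RESCAL model (Nickel & Tresp, 2013) and the following bound. For fixed $\delta$, it is the rate in Corollary 1 of Zhang et al. (2020); our constant depends on $\delta$ as well as $\mu$.*

**Corollary 1.** *Suppose $\mathcal F$ is restricted to tensors with $\alpha^{(r)}=0$ for all $r$. If (5) holds and $R\le\delta n$, then with probability at least $1-e^{-(2n+R)}$,*

$$
\min_{O\in\mathbb O_k}\|\widehat U-U_\star O\|_F^2\le2\widetilde C_2\,\kappa^{-2}k^2R^{-1}.
$$

The Supplementary Material below proves the three statements in order.

## 5. Conclusion and Discussion

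We have given an elementary proof of both error bounds for the multilayer latent space model at their full strength. The degree parameters, which destroy the low-rank structure, need no separate probabilistic argument: they are additional coordinates of one Gaussian vector.

Like the original bound, (7) contains a term that does not decrease with $R$. The results of Xie & Huang (2026) improve on this when $R$ grows slowly and further regularity conditions hold. It would be interesting to know whether a comparably short argument gives such an improvement for $R$ of order $n$.

## Supplementary Material

Throughout, $\Delta=\widehat{\mathcal T}-\mathcal T_\star$ and $Z=A-\mathbb EA$.

### A. Proof of Theorem 1

**Step 1: Taylor's formula.** We have $\psi''\ge b$ on $[-\mu,\mu]$. Expanding (2) around $\mathcal T_\star$ gives

$$
0\ge L(\widehat{\mathcal T})-L(\mathcal T_\star)\ge-\langle Z,\Delta\rangle+\tfrac b2\|\Delta\|_F^2. \tag{8}
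$$

Also $\psi''\le1/4$ everywhere. Hence an entry with true log-odds $\theta$ satisfies Hoeffding's bound

$$
\log\mathbb E\,e^{sZ^{(r)}_{ij}}=\psi(\theta+s)-\psi(\theta)-s\psi'(\theta)\le s^2/8\qquad(s\in\mathbb R).
$$

Fix any $D\in\mathbb R^{n\times n\times R}$. In $\langle Z,D\rangle$, the coefficient of $Z^{(r)}_{ij}$ is $D^{(r)}_{ij}+D^{(r)}_{ji}$ for $i<j$ and $D^{(r)}_{ii}$ for $i=j$. Independence and $(p+q)^2\le2p^2+2q^2$ therefore give

$$
\mathbb E\,e^{f(D)}\le1,\qquad\text{where } f(D)=\langle Z,D\rangle-\tfrac14\|D\|_F^2. \tag{9}
$$

**Step 2: The form of the error.** Let $m=\min\{2k,n-1\}$ and $\mathcal B=\{a1_n^\top+1_na^\top:a\in\mathbb R^n\}$. Let $\mathcal V$ be the Euclidean space of lists $v=(B_r,M_r)_{r=1}^R$ with $B_r\in\mathcal B$ and $M_r\in\mathbb R^{m\times m}$, normed by $\|v\|^2=\sum_r(\|B_r\|_F^2+\|M_r\|_F^2)$. Its dimension is $d=nR+m^2R$. For $X,Y\in\mathbb R^{n\times m}$ and $v\in\mathcal V$, let $\Phi(X,Y,v)$ be the tensor with layers

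$$
\Phi(X,Y,v)^{(r)}=B_r+n^{-1}XM_rY^\top .
$$

Neither $\mathcal V$ nor $\Phi$ depends on the data.

The columns of $U_\star$ and $\widehat U$ lie in some $m$-dimensional subspace orthogonal to $1_n$. Choose $W\in\mathbb R^{n\times m}$ spanning this subspace with $W^\top W=nI_m$. Since $W^\top1_n=0$,

$$
\langle B,WMW^\top\rangle=0\qquad\text{for all }B\in\mathcal B,\ M\in\mathbb R^{m\times m}. \tag{10}
$$

By (1), $\Delta=\Phi(W,W,v)$ for some $v\in\mathcal V$. By (10) and $\|n^{-1}WMW^\top\|_F=\|M\|_F$, we have $\|v\|=\|\Delta\|_F$.

**Step 3: One Gaussian average.** Let $\xi=(G,H,g)$ be a standard Gaussian vector in $\mathbb R^{n\times m}\times\mathbb R^{n\times m}\times\mathcal V$, independent of $A$. Write $\mathbb E_\xi$ for expectation over $\xi$ with $A$ fixed. By (9), the variable $\mathbb E_\xi e^{f(\Phi(\xi))}$ has mean at most 1. By Markov's inequality, it is at most $e^t$ with probability at least $1-e^{-t}$.

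Fix any $A$ for which this happens. For every point $x$ of the same product space, translating the Gaussian density by $x$ and applying Jensen's inequality gives

$$
\begin{aligned}
t\ \ge\ \log\mathbb E_\xi\,e^{f(\Phi(\xi))}
&=\log\mathbb E_\xi\,e^{f(\Phi(x+\xi))-\langle x,\xi\rangle-\|x\|^2/2}\\
&\ge\mathbb E_\xi f(\Phi(x+\xi))-\tfrac12\|x\|^2 .
\end{aligned} \tag{11}
$$

Since (11) holds for all $x$, we may let $x$ depend on $A$. Take $x=(W,W,\lambda v)$ with $\lambda=b/6$, so that $\|x\|^2=2nm+\lambda^2\|\Delta\|_F^2$.

**Step 4: Two moments.** The blocks $X=W+G$, $Y=W+H$ and $\lambda v+g$ are independent, and $\Phi$ is affine in each. Hence

$$
\mathbb E_\xi\Phi(x+\xi)=\Phi(x)=\lambda\Delta .
$$

Moreover, $\mathbb E_\xi X^\top X=\mathbb E_\xi Y^\top Y=2nI_m$. For fixed $B\in\mathcal B$ and $M\in\mathbb R^{m\times m}$, the cross term below vanishes by (10), so

$$
\begin{aligned}
\mathbb E_\xi\|B+n^{-1}XMY^\top\|_F^2
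&=\|B\|_F^2+n^{-2}\,\mathbb E_\xi\operatorname{tr}(M^\top X^\top XM\,Y^\top Y)\\
&=\|B\|_F^2+4\|M\|_F^2 .
\end{aligned}
$$

Applying this to each layer conditionally on $g$ yields

$$
\tfrac14\,\mathbb E_\xi\|\Phi(x+\xi)\|_F^2\le\mathbb E_\xi\|\lambda v+g\|^2=\lambda^2\|\Delta\|_F^2+d .
$$

Substituting the two moments into (11) and then using (8), we obtain

$$
d+nm+t\ \ge\ \lambda\langle Z,\Delta\rangle-\frac{3\lambda^2}{2}\|\Delta\|_F^2\ \ge\ \frac{\lambda b-3\lambda^2}{2}\|\Delta\|_F^2=\frac{b^2}{24}\|\Delta\|_F^2 .
$$

As $m\le2k$, this proves (3). Taking $t=2n+R$ gives (4), because $4k^2R+2nk+2n+R\le5k^2(2n+R)$. ∎

### B. Proof of Theorem 2

Let $Q=J_n-n^{-1}\widehat U\widehat U^\top$. This is an orthogonal projection with $Q1_n=0$ and $Q\widehat U=0$. Since $1_n^\top U_\star=0$ and $U_\star^\top U_\star=nI_k$, equation (1) gives

$$
Q\Delta^{(r)}U_\star=-n\,QU_\star\Lambda_\star^{(r)} .
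$$

The left side has Frobenius norm at most $\sqrt n\,\|\Delta^{(r)}\|_F$. Squaring, summing over $r$ and using (5), we get

$$
\|\Delta\|_F^2\ge n\sum_{r=1}^R\|QU_\star\Lambda_\star^{(r)}\|_F^2\ge nR\kappa^2\|QU_\star\|_F^2 . \tag{12}
$$

Take a singular value decomposition $n^{-1}U_\star^\top\widehat U=S\operatorname{diag}(s_1,\ldots,s_k)V^\top$. Each $s_i$ lies in $[0,1]$, because $U_\star/\sqrt n$ and $\widehat U/\sqrt n$ have orthonormal columns. With $O=SV^\top$,

$$
\|\widehat U-U_\star O\|_F^2=2n\sum_{i=1}^k(1-s_i)\le2n\sum_{i=1}^k(1-s_i^2)=2\operatorname{tr}(U_\star^\top QU_\star)=2\|QU_\star\|_F^2 .
$$

Together with (12), this proves (6). Inserting (4) and $2n+R\le(2+\delta)n$ gives (7). ∎

### C. Proof of Corollary 1

Take $\mathcal B=\{0\}$ in the proof of Theorem 1. Then $d=m^2R$, so (4) holds without the term $C_1nR$. The claim follows from (6) and $2n+R\le(2+\delta)n$. ∎
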